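# The minimax exponent of total robustness in Gaussian Berkson regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Chen, Dellaporta, Berrett and Damoulas call a regression method *totally robust* if it copes at once with a mismeasured covariate, a wrong regression model and a wrong measurement error law. They bound its error in maximum mean discrepancy and ask for minimax rates under contamination. We determine these rates, up to factors $n^{o(1)}$, for a scalar Berkson covariate with a known Gaussian design, a Gaussian working error law and a Gaussian kernel. The regression function and outcome noise are arbitrary.

Below an explicit threshold on the error scale, the minimax risk for the latent joint law has order $\varepsilon+n^{-1/2}+\nu$. Here $\varepsilon$ is the outlier fraction and $\nu^2$ is the Kullback–Leibler misspecification of the error law. Above the threshold, with $\varepsilon$ and $\nu$ powers of $n$, the exponent is the value of an obstacle problem for subharmonic functions. The same exponent governs the excess risk in the worst case over working models. Each source of error alone has a closed-form exponent, but the sources compound. We determine exactly when the joint risk exceeds the sum of the three separate risks by a power of $n$. The joint exponent can be an arbitrarily small fraction of the one that addition predicts.

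## 1 Introduction

### 1.1 Background and motivation

Robustness guarantees usually come as sums, with one term for sampling noise and one for each way in which the model may be wrong. A sum suggests that each threat can be budgeted separately. We show that this can fail under covariate measurement error (ME), and we find what replaces it in a Gaussian model.

*Total robustness* was formalized by Chen et al. (2025), building on Dellaporta and Damoulas (2026). They impute the latent covariates from a working posterior and fit the regression by minimizing the maximum mean discrepancy (MMD). For Berkson ME and a kernel bounded by one, their Proposition 2 states that, under regularity conditions and for any $M_n\to\infty$,
$$
\mathbb E\,\mathrm{MMD}\big(\mathbb P^{\rm pseudo}_{XY},\mathbb P^0_{XY}\big)\le \frac{4+M_n}{\sqrt n}+2\sqrt{1-e^{-\mathrm{KL}_N-\mathrm{KL}_E}}+r_n. \tag{1}
$$
Here $\mathrm{KL}_N$ and $\mathrm{KL}_E$ measure misspecification of the ME law and the outcome model, and $r_n\to0$ at an unspecified rate. Their Theorem 1 turns such bounds into excess-risk bounds. They leave open the minimax rates under contamination and misspecification.

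*MMD methods* are well understood when there is no ME. Alquier and Gerber (2024) give robust regression bounds. Dellaporta et al. (2026) prove that, in distributionally robust optimization, a sum of sampling, contamination and shift terms is minimax. With ME, Vashistha et al. (2026) obtain root-$n$ rates for a correct parametric model and a known error law. Farahi and Vashistha (2026) treat an unknown error law using an audit sample.

*Deconvolution* with known Gaussian errors gives polynomial rates for sufficiently smooth functionals (Butucea and Comte, 2009), but is sensitive to a wrong error density (Meister, 2004). Nonparametric Berkson regression with a known error law was studied by Delaigle et al. (2006) and, through analytic continuation, by Meister (2010).

*Contamination theory* supplies a general lower bound: the larger of the clean minimax rate and a total-variation modulus of continuity (Chen, Gao and Ren, 2018). This bound is attained in many problems (Chen, Gao and Ren, 2016). Mixed terms are known for structured contamination (Liu and Gao, 2019) and high-dimensional testing (Canonne et al., 2023). We know of no matching bounds when outliers, an arbitrary regression function and a wrong ME law occur together.

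### 1.2 Problem setting

Let $W\sim\mathcal N(0,\tau^2)$, $N\sim F_N^0$ and $E\sim F_E^0$ be independent real random variables, and put
$$
X=W+N,\qquad Y=g^0(X)+E.
$$
The working ME law is $F_N=\mathcal N(0,\sigma^2)$. The constants $\sigma,\tau>0$ are known, and $s^2=\sigma^2+\tau^2$. We observe $n$ independent pairs $(W_j,Y_j)$ from $(1-\varepsilon)\mathbb P^0_{WY}+\varepsilon Q$. The following departures from the working model are allowed.

*Outcome model.* The measurable function $g^0$ and the law $F_E^0$ are arbitrary.

*ME law.* We assume only that $\mathrm{KL}_N:=\mathrm{KL}(F_N^0\Vert F_N)\le\nu^2$.

*Outliers.* The law $Q$ on $\mathbb R^2$ is arbitrary.

The MMD uses the product of $k_X(x,x')=e^{-(x-x')^2/(2\ell^2)}$ and a Gaussian kernel of bandwidth $\ell_Y$ for the response. In terms of characteristic functions,
$$
\mathrm{MMD}(P,P')=\|\varphi_P-\varphi_{P'}\|_{L^2(\Lambda)},\qquad \Lambda=\mathcal N(0,\ell^{-2})\otimes\mathcal N(0,\ell_Y^{-2}).
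$$
A working model consists of a family $g(\cdot,\theta)$ and a noise law $F_E$. Let $\mathbb P^\theta_{XY}$ be the joint law that it implies under the true law of $X$. We study the minimax versions of the two losses of Chen et al. (2025):
$$
\mathcal R_n(\varepsilon,\nu)=\inf_{\hat P}\ \sup\ \mathbb E\,\mathrm{MMD}(\hat P,\mathbb P^0_{XY}),
$$
$$
\mathcal E_n(\varepsilon,\nu)=\sup_{\text{working models}}\ \inf_{\hat\theta}\ \sup\ \mathbb E\Big[\mathrm{MMD}(\mathbb P^0_{XY},\mathbb P^{\hat\theta}_{XY})-\inf_\theta \mathrm{MMD}(\mathbb P^0_{XY},\mathbb P^{\theta}_{XY})\Big].
$$
The unlabelled suprema run over $(g^0,F_E^0,F_N^0,Q)$. Estimators may be randomized and may depend on $\varepsilon$ and $\nu$.

### 1.3 Main contributions

In this setting the term $\mathrm{KL}_E$ in (1) can be removed. What the removal costs depends on
$$
\lambda=\sigma^{-2}\big(2\ell^{-2}+s^{-2}\big)^{-1}.
$$
If $\lambda>1$, it costs a constant factor (Proposition 1). If $\lambda<1$, it costs a power, which we determine for all polynomial levels of contamination and ME misspecification (Theorem 1). Taken singly, the three threats cost $\varepsilon^{\gamma_1}$, $n^{-\gamma_2/2}$ and $\nu^\lambda$, with explicit $\gamma_1$ and $\gamma_2$ (Theorem 2). Outside two explicit regions, every estimator misses the sum of these costs by a power of $n$ (Theorem 3).

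## 2 Methodology

Write $\phi_a$ for the $\mathcal N(0,a^2)$ density, and let $Kf=f*\phi_\sigma$. The data give access to conditional expectations given $W=w$, with an accuracy that depends on $w$. We describe this accuracy by
$$
B(w)=\max\big\{\varepsilon e^{w^2/(2\tau^2)},\ n^{-1/2}e^{w^2/(4\tau^2)},\ \nu\big\},\qquad I=\{w:B(w)\le1\}.
$$
A wrong ME law matters most at the centre of the design, sampling noise further out, and outliers in the tails. One perturbation of $g^0$ can therefore be hidden by different threats in different places. This is why the threats compound.

For a frequency $t$ and a bounded complex weight $\psi$ vanishing off $I$, define the convex criterion
$$
\mathcal L_t(\psi)=\int\big|e^{itx}\phi_s(x)-K\psi(x)\big|\,dx+\sup_{w\in I}B(w)|\psi(w)|.
$$
For $t\in n^{-1}\mathbb Z$, let $\psi_t$ minimize it to within $1/n$. For other $t$, use the weight of the preceding grid point. We estimate the latent characteristic function by
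$$
\hat\varphi(t,r)=\frac1n\sum_{j=1}^n\frac{\psi_t(W_j)}{\phi_\tau(W_j)}\,e^{irY_j}. \tag{2}
$$

Let $\hat P$ minimize $\|\hat\varphi-\varphi_P\|_{L^2(\Lambda)}$ over probability laws. Let $\hat\theta$ minimize $\|\hat\varphi-\varphi_\theta\|_{L^2(\Lambda)}$, where $\varphi_\theta$ is the model's characteristic function when $X\sim\mathcal N(0,s^2)$. Both minimizations are carried out to within $1/n$ over countable $L^2(\Lambda)$-dense subsets, which makes the estimators measurable.

Choosing linear weights by convex duality follows Donoho (1994). Polyanskiy and Wu (2019) combined such duality with complex analysis.

## 3 Theoretical assessments

### 3.1 Notation

Write $z=x+iy$ for a complex variable and $L=\log n$. We parametrize
$$
\varepsilon=n^{-\alpha},\qquad \nu=n^{-\beta},\qquad \alpha,\beta\in(0,\infty],
$$
where an infinite exponent means that the threat is absent. Constants $c,C>0$ do not depend on $n$ and may change between lines. For $\lambda<1$, put
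$$
V(x)=\min\Big\{\alpha-\frac{x^2}{2\tau^2},\ \frac12-\frac{x^2}{4\tau^2},\ \beta\Big\},\qquad J(z)=\frac{x^2}{2\tau^2}+\frac{y^2}{2\sigma^2(1-\lambda)}.
$$
Thus $B(w)=\exp\{-LV(w/\sqrt L)\}$. Proofs are in the Appendix.

**Definition 1.** Let $\mathcal U$ be the set of subharmonic functions $u$ on $\mathbb C$ with $u\le y^2/(2\sigma^2)$ on $\mathbb C$ and $u\le -V$ on $\mathbb R$. Define
$$
\Gamma=\Gamma(\alpha,\beta)=\inf_{u\in\mathcal U}\ \inf_{z\in\mathbb C}\ \{J(z)-u(z)\}.
$$

The first obstacle limits the growth of a bounded function after Gaussian smoothing. The second says that the data cannot detect it. The weight $J$ represents the MMD.

### 3.2 Small ME

**Proposition 1.** If $\lambda>1$, then $\mathcal R_n\asymp\varepsilon+n^{-1/2}+\nu$ and $\mathcal E_n\le C(\varepsilon+n^{-1/2}+\nu)$, uniformly over $n\ge1$ and $\varepsilon,\nu\in[0,1/2]$.

### 3.3 Large ME: the minimax exponent

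**Theorem 1 (Minimax exponent).** Let $\lambda<1$ and fix $\alpha,\beta\in(0,\infty]$. Then $\Gamma>0$, and
$$
\mathcal R_n(n^{-\alpha},n^{-\beta})=n^{-\Gamma+o(1)},\qquad \mathcal E_n(n^{-\alpha},n^{-\beta})=n^{-\Gamma+o(1)}.
$$
The estimators of Section 2 have risk at most $C(\log n)^5n^{-\Gamma}$ for large $n$.

Both lower bounds hold even if $F_E^0$ is a known normal law and $g^0$ lies in a known smooth one-parameter family. That family depends on $n$. Its members and each of their derivatives in $x$ tend to zero uniformly.

Theorem 1 limits improvements of (1) in two ways. First, no estimator achieves $C(n^{-1/2}+\sqrt{\mathrm{KL}_N})$ uniformly when $\lambda<1$. Second, the remainder $r_n$ cannot be made $O(n^{-1/2})$ uniformly over smooth families, even under correct specification. Both statements follow because $\Gamma<\min(1/2,\beta)$, by Theorem 3 below.

**Remark 1.** Removing $\mathrm{KL}_E$ requires a new estimator. Take $g(x,\theta)=\theta$, $g^0(x)=x$, normal noise and a correct ME law. The imputation of Chen et al. (2025) then ignores $Y$. Their pseudo-sample law converges to a law with covariate–response covariance $\tau^2$, whereas the true covariance is $s^2$.

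### 3.4 The cost of each threat

For $1\le p<\infty$, let
$$
\xi_p=\operatorname{arsinh}\frac{\sigma}{\tau\sqrt p},\qquad \gamma_p=\frac{\operatorname{artanh}(\lambda\tanh\xi_p)}{\xi_p},\qquad \gamma_\infty=\lim_{p\to\infty}\gamma_p=\lambda,
$$
and put
$$
\alpha_*=\frac12\Big(1+\frac{\tanh\xi_2}{\xi_2}\Big).
$$

**Theorem 2 (Three exponents).** Let $\lambda<1$.

(a) If $\alpha\le\min(1/2,\beta)$, then $\Gamma=\alpha\gamma_1$, so the risk is $\varepsilon^{\gamma_1+o(1)}$.

(b) If $\alpha\ge\alpha_*$ and $\beta\ge1/2$, then $\Gamma=\gamma_2/2$.

(c) As $\nu\to0$, we have $\lim_{n\to\infty}\mathcal R_n(0,\nu)=\nu^{\lambda+o(1)}$.

The indices reflect how each threat acts. Outliers hide perturbations that are small in $L^1(\mathbb P_W)$, sampling noise those small in $L^2(\mathbb P_W)$, and a wrong ME law those small in $L^\infty$. Exponents from potential theory also appear in the deterministic extrapolation problem of Batenkov et al. (2019), which has a single source of noise.

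### 3.5 The threats compound

If the three costs could be added, the exponent would be
$$
\Gamma_{\rm add}=\min\{\alpha\gamma_1,\ \gamma_2/2,\ \beta\lambda\}.
$$

**Theorem 3 (Failure of additivity).** Let $\lambda<1$.

(a) We have $\Gamma=\Gamma_{\rm add}$ in the regions of Theorem 2(a) and 2(b). For every other $(\alpha,\beta)$, we have $\Gamma<\Gamma_{\rm add}$.

(b) Let $\sigma/\tau\to\infty$, with $\ell$ chosen to keep $\lambda$ fixed. Take $\alpha=\infty$ and $\beta=\gamma_2/(2\lambda)$. Then $\Gamma/\Gamma_{\rm add}\to0$.

Part (a) has three consequences.

1. The clean exponent $\gamma_2/2$ survives if and only if $\nu^2\le1/n$ and the expected number of outliers is at most $n^{1-\alpha_*}$. Within the regime $\lambda<1$, this threshold does not depend on the bandwidth.
2. The limiting risk $\nu^{\lambda+o(1)}$ is not reached at any sample size polynomial in $1/\nu$.
3. For $\nu=0$ and $1/2<\alpha<\alpha_*$, the lower bound of Chen, Gao and Ren (2018) is too small by a power of $n$. Indeed, their modulus is at most $2\mathcal R_m(\varepsilon,0)$ for every $m$, and hence at most $\varepsilon^{\gamma_1+o(1)}$.

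**Remark 2 (Classical ME).** Suppose that $X\sim\mathcal N(0,s^2)$ and $W'=X+N'$, with independent $N'\sim\mathcal N(0,\varsigma^2)$, and that both laws are known. Then $W=s^2W'/(s^2+\varsigma^2)$ satisfies our model with $\sigma^2=s^2\varsigma^2/(s^2+\varsigma^2)$. The results for $\nu=0$ therefore hold for this classical model too.

## 4 A numerical illustration

The Berkson simulations of Chen et al. (2025) use design variance $\tau^2=2$ and the median heuristic. Take $\ell$ to be the median of $|X-X'|$ for independent copies of $X$ under the working law, so that $\ell^2\approx0.910s^2$. Then $\lambda<1$ as soon as $\sigma$ exceeds about $0.675\tau$. At their ME scale $\sigma=2$ we obtain the following values.

| $\lambda$ | $\gamma_2$ | $\gamma_1$ | $\alpha_*$ |
|---|---|---|---|
| 0.469 | 0.391 | 0.352 | 0.901 |

The clean minimax rate is about $n^{-0.196}$. The limiting cost of a wrong ME law is about $\mathrm{KL}_N^{0.235}$. Adding the separate costs suggests that $n^{0.445}$ outliers leave the clean exponent intact, but the true threshold is $n^{0.099}$.

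## 5 Discussion

In the Gaussian Berkson model with large ME, arbitrary misspecification of the outcome model does not change the minimax exponent. Outliers and a wrong ME law do change it, and they must be budgeted jointly with the sample size.

The results have several limits. The lower bound for $\mathcal E_n$ is a worst case over working models, and a fixed finite-dimensional family may allow a smaller excess risk. In the compounding region we characterize $\Gamma$ variationally but have no closed form, and the gap to $\Gamma_{\rm add}$ may be numerically small when $\sigma/\tau$ is moderate. The estimator uses $\varepsilon$ and $\nu$. We do not treat the boundary $\lambda=1$, non-Gaussian designs or multivariate covariates.

## Appendix: Proofs

Except in the proof of Proposition 1, $\lambda<1$ and $n$ is large. By Pinsker's inequality, replacing $F_N^0$ by $F_N$ changes the expectation of a function bounded by one by at most $2\nu$. In particular, it moves any latent joint law by at most $2\nu$ in MMD.

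### A.1 Extremal functions

For $a>0$ and $1\le p\le\infty$, put
$$
V_{a,p}(x)=a-\frac{x^2}{2p\tau^2},\qquad d^2=\frac{4\sigma^2a}{\xi_p\sinh2\xi_p},
$$
with $d=\infty$ when $p=\infty$.

**Lemma 1.**

(i) If $p<\infty$ and $V\ge V_{a,p}$ on $[-d,d]$, then $\Gamma\ge a\gamma_p$.

(ii) If $V\le V_{a,p}$ on $\mathbb R$, then $\Gamma\le a\gamma_p$. This inequality is strict if also $V(x_0)<V_{a,p}(x_0)$ for some $x_0\in(-d,d)$.

*Proof.* The construction comes from the classical relation between a uniform ellipse and a semicircle density on its focal segment (Shapiro, 1992). We verify what we need directly.

*Step 1: a comparison function.* Let $p<\infty$ and $m=a/\xi_p$. In elliptic coordinates $z=d\cosh(\xi+i\vartheta)$, $\xi\ge0$, define
$$
u_*(z)=-a+\frac{\operatorname{Re}z^2}{2p\tau^2}+m\Big(\xi-\frac12\sinh2\xi\cos2\vartheta\Big).
$$
The bracket is continuous, harmonic off $[-d,d]$, and zero on that segment. Its normal derivative on either side of the segment is $2\sqrt{d^2-x^2}/d^2$. Hence $u_*$ is subharmonic, and it is not harmonic near any point of $(-d,d)$. On $\mathbb R$ we have $u_*\le-V_{a,p}$, with equality on $[-d,d]$.

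Substituting $1/(p\tau^2)=\sinh^2\xi_p/\sigma^2$ gives
$$
\frac{y^2}{2\sigma^2}-u_*=\frac{d^2}{8\sigma^2}\Big[A(\xi)-\{\cosh2(\xi-\xi_p)-1\}\cos2\vartheta\Big],
$$
where $A(\xi)=\cosh2\xi-\cosh2\xi_p-2(\xi-\xi_p)\sinh2\xi_p$. The square bracket is at least
$$
G(\xi)=A(\xi)+1-\cosh2(\xi-\xi_p).
$$
We have $G(\xi_p)=G'(\xi_p)=0$. The function $G$ is strictly convex for $\xi>\xi_p/2$ and concave for $\xi<\xi_p/2$. Also $G(0)=4\sinh\xi_p(\xi_p\cosh\xi_p-\sinh\xi_p)>0$. Therefore $u_*\le y^2/(2\sigma^2)$, with equality exactly on the boundary of the ellipse $\Omega=\{\xi<\xi_p\}$.

*Step 2: its value.* For fixed $\xi$, the function $J-u_*$ is affine in $\cos2\vartheta$, so it suffices to minimize it on the two axes. On the real axis it is at least $a$, because $p\ge1$. On the imaginary axis it equals
$$
a+\mu\sinh^2\xi-m(\xi+\sinh\xi\cosh\xi),\qquad \mu=\frac{d^2}{2\sigma^2}\Big(\frac1{1-\lambda}+\sinh^2\xi_p\Big).
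$$
The derivative is $2\cosh\xi\,(\mu\sinh\xi-m\cosh\xi)$. The minimizer $\xi'$ thus satisfies
$$
\tanh\xi'=\frac m\mu=\frac{(1-\lambda)\tanh\xi_p}{1-\lambda\tanh^2\xi_p},\qquad\text{so}\qquad \xi'=\xi_p-\operatorname{artanh}(\lambda\tanh\xi_p).
$$
Hence $\min(J-u_*)=a-m\xi'=a\gamma_p$, attained at a point $z_*\in\Omega$ of the positive imaginary axis.

For $p=\infty$, take $u_*=-a+\sqrt{2a}\,|y|/\sigma$ and $\Omega=\{|y|<\sigma\sqrt{2a}\}$. The same properties hold, with $z_*=i(1-\lambda)\sigma\sqrt{2a}$ and minimum $a\lambda$.

*Step 3: part (i).* Any $u\in\mathcal U$ satisfies $u\le u_*$ on $\partial\Omega\cup[-d,d]$. By the maximum principle, $u\le u_*$ on $\Omega$, so $J-u\ge a\gamma_p$ there. Outside $\Omega$, use $J-u\ge J-y^2/(2\sigma^2)$. This quadratic form increases along rays and is at least $a\gamma_p$ on $\partial\Omega$.

*Step 4: part (ii).* Now $u_*\in\mathcal U$, which gives the weak inequality. For the strict one, let $\Omega'$ be a thin convex neighbourhood of the segment from $x_0$ to $z_*$. Choose it so that its closure lies in $\Omega$ and meets $\mathbb R$ only where $V<V_{a,p}$.

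Replace $u_*$ inside $\Omega'$ by the harmonic extension of its boundary values, and call the result $\tilde u$. This function is continuous and subharmonic. Since $u_*$ is not harmonic near $x_0$, the strong maximum principle gives $\tilde u(z_*)>u_*(z_*)$. Both obstacle constraints hold strictly for $u_*$ on the compact closure of $\Omega'$. Hence $(1-t)u_*+t\tilde u\in\mathcal U$ for small $t>0$, and $\Gamma<a\gamma_p$. ∎

Apply (i) with $(a,p)=(V(0),1)$, and (ii) to each finite term in the definition of $V$. This gives
$$
0<\gamma_1\min(\alpha,1/2,\beta)\le\Gamma\le\Gamma_{\rm add}<\min(\alpha,1/2,\beta). \tag{3}
$$

### A.2 The MMD in the complex plane, and proof of Proposition 1

For bounded measurable $f:\mathbb R\to\mathbb C$, the function $Kf$ is entire and
$$
|Kf(z)|\le\|f\|_\infty\, e^{y^2/(2\sigma^2)}. \tag{4}
$$
Define
$$
T_tf=\int f(x)e^{itx}\phi_s(x)\,dx,\qquad \|f\|_*^2=\int|T_tf|^2\phi_{1/\ell}(t)\,dt.
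$$
Let $\kappa=s^2/\tau^2$. When $N\sim F_N$, the variable $\kappa W-X$ is independent of $X$ and has variance $\kappa\sigma^2$. Computing $\mathbb E f(X)e^{i\kappa tW}$ in two ways gives
$$
T_tf=e^{\kappa\sigma^2t^2/2}\int Kf(w)\,\phi_\tau(w)\,e^{i\kappa tw}\,dw. \tag{5}
$$
By the definition of $\lambda$,
$$
D:=\kappa\sigma^2-\frac{\ell^2}2=\frac{s^4\sigma^2(1-\lambda)}{\tau^2(s^2-\lambda\sigma^2)},
$$
which has the sign of $1-\lambda$.

*Proof of Proposition 1.* In place of (2), use
$$
\hat\varphi(t,r)=\frac{e^{\kappa\sigma^2t^2/2}}n\sum_je^{i\kappa tW_j+irY_j}.
$$
By (5) this is unbiased when $\varepsilon=\nu=0$. In general its root mean squared error is at most $Ce^{\kappa\sigma^2t^2/2}(\varepsilon+n^{-1/2}+\nu)$. This function belongs to $L^2(\Lambda)$ because $D<0$. Projecting as in Section 2 gives both upper bounds, by the inequalities in Step 5 of Section A.3.

For the lower bound, take $g^0=0$ and use two-point tests. The ME laws $\mathcal N(\pm\sigma\nu,\sigma^2)$ give identical data and latent laws at distance at least $c\nu$. Bernoulli noise laws with parameters $1/2\pm n^{-1/2}/8$ give the term $n^{-1/2}$. Those with parameters $1/2\pm\varepsilon/2$ can be contaminated to coincide, which gives the term $\varepsilon$. ∎

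**Lemma 2.** Let $\lambda<1$ and let $f$ be bounded. Then, with $y_t=Dt/\kappa$,
$$
|T_tf|\le Ce^{\ell^2t^2/4}\int|Kf(x+iy_t)|\,e^{-J(x+iy_t)}\,dx, \tag{6}
$$
$$
\sup_z|Kf(z)|\,e^{-J(z)}\le C\|f\|_*. \tag{7}
$$

*Proof.* Since $\kappa^2/D=\tau^{-2}+\{\sigma^2(1-\lambda)\}^{-1}$, we have
$$
|\phi_\tau(z)|=\phi_\tau(0)\exp\{-J(z)+\kappa^2y^2/(2D)\}.
$$
Shifting the contour in (5) to height $y_t$ gives (6). Fourier inversion of (5), continued to complex $z$, gives
$$
Kf(z)\phi_\tau(z)=\frac\kappa{2\pi}\int T_tf\;e^{-\kappa\sigma^2t^2/2-i\kappa tz}\,dt.
$$
By Cauchy–Schwarz, the modulus of the right side is at most
$$
C\|f\|_*\Big(\int e^{-Dt^2+2\kappa ty}\,dt\Big)^{1/2}=C\|f\|_*\,e^{\kappa^2y^2/(2D)}.
$$
This proves (7). ∎

### A.3 Proof of Theorem 1: upper bound

The set $I$ is an interval of length of order $\sqrt L$. Let
$$
\mathcal F=\Big\{f:\ \|f\|_\infty\le1,\ \int_I|Kf|/B\le1\Big\},\qquad \omega_t=\sup_{f\in\mathcal F}|T_tf|\le1.
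$$

*Step 1: every $f\in\mathcal F$ satisfies $|Kf|\le CL^3B$ on $\mathbb R$.* This is clear off $I$. For $w\in I$, take an interval $I'\subset I$ of length $1/L$ containing $w$. Since $\log B$ is $O(\sqrt L)$-Lipschitz on $I$, we have $B\le2B(w)$ on $I'$.

Let $P$ be the Taylor polynomial of $Kf$ at $w$ of degree $k=\lceil L\rceil$. By (4) and Cauchy's estimates, $|Kf-P|\le CL^{-L}\le B(w)$ on $I'$. Therefore $\int_{I'}|P|\le3B(w)$. Expansion in Legendre polynomials gives
$$
|Kf(w)|=|P(w)|\le\frac{(k+1)^2}{|I'|}\int_{I'}|P|\le CL^3B(w).
$$

*Step 2: bounding $\omega_t$.* By Step 1 and (4), the function
$$
z\mapsto L^{-1}\log\frac{|Kf(\sqrt L\,z)|}{CL^3}
$$
belongs to $\mathcal U$ unless $Kf\equiv0$. As $J$ is homogeneous of degree two, it follows that $|Kf|e^{-J}\le CL^3n^{-\Gamma}$ on $\mathbb C$. By (4), we also have $|Kf|e^{-J}\le e^{-x^2/(2\tau^2)}$. Split the integral in (6) at $|x|=\tau\sqrt L$ and use $\Gamma<1/2$ to get
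$$
\omega_t\le CL^{7/2}n^{-\Gamma}e^{\ell^2t^2/4}.
$$
Using this for $\ell^2t^2\le2L$, and $\omega_t\le1$ otherwise, we obtain
$$
\int\omega_t^2\,\phi_{1/\ell}(t)\,dt\le CL^{8}n^{-2\Gamma}. \tag{8}
$$

*Step 3: duality.* We use the minimax theorem of Sion (1958). It allows us to exchange inf and sup for a separately affine and continuous function on a product of two convex sets, one of which is compact. Take the weak-* compact unit ball of $L^\infty$, and the set of $\psi\in L^1$ with $|\psi|\le\omega_t1_I/B$. Since $\int fK\psi=\int\psi Kf$,
$$
\inf_\psi\|e^{it\cdot}\phi_s-K\psi\|_1=\sup_{\|f\|_\infty\le1}\Big\{\operatorname{Re}T_tf-\omega_t\int_I|Kf|/B\Big\}\le\omega_t.
$$
The last inequality holds because $f/\max(1,\int_I|Kf|/B)\in\mathcal F$. The map $t\mapsto e^{it\cdot}\phi_s$ is Lipschitz into $L^1$. Hence the chosen weights satisfy
$$
\mathcal L_t:=\mathcal L_t(\psi_t)\le2\omega_t+C/n.
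$$

*Step 4: the risk of $\hat\varphi$.* Write $\|\mathcal L\|$ for the $L^2(\Lambda)$ norm of $t\mapsto\mathcal L_t$, and $\varphi^0$ for the characteristic function of $\mathbb P^0_{XY}$. Generate the data from a clean sample by replacing each pair with probability $\varepsilon$. If $\varepsilon>0$, each summand in (2) has modulus at most $C\mathcal L_t/\varepsilon$. The replacements therefore change $\hat\varphi$ by at most $C\|\mathcal L\|$ in expected norm.

On the clean sample, the variance of $\hat\varphi(t,r)$ is at most
$$
n^{-1}\int|\psi_t|^2/\phi_\tau\le C|I|\mathcal L_t^2.
$$
For the bias, put $m_r(x)=\mathbb Ee^{ir(g^0(x)+E)}$, which is bounded by one. If $F_N^0=F_N$, the mean of $\hat\varphi(t,r)$ is $\int m_rK\psi_t$ and the target is $T_tm_r$. These differ by at most $\mathcal L_t$. Passing to a general $F_N^0$ moves the mean by at most $2\nu\|\psi_t\|_1\le2|I|\mathcal L_t$, and the target by at most $2\nu$. With (3) and (8), this gives
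$$
\mathbb E\|\hat\varphi-\varphi^0\|_{L^2(\Lambda)}\le C\sqrt L\,\|\mathcal L\|+2\nu\le CL^5n^{-\Gamma}.
$$

*Step 5: projection.* By the triangle inequality, the loss of $\hat P$ is at most $2\|\hat\varphi-\varphi^0\|_{L^2(\Lambda)}+1/n$. Each $\varphi_\theta$ is within $2\nu$ of the characteristic function of $\mathbb P^\theta_{XY}$. So, for every working model, the excess loss of $\hat\theta$ is at most $2\|\hat\varphi-\varphi^0\|_{L^2(\Lambda)}+4\nu+1/n$. ∎

### A.4 Proof of Theorem 1: lower bound

We need two lemmas. The first turns a nearly optimal subharmonic function into an entire function. It uses Hörmander (1990, Theorem 4.4.2) in the following form. If $\Psi$ is subharmonic on $\mathbb C$ and $\int|v|^2e^{-2\Psi}<\infty$, then $\bar\partial S=v$ has a solution with
$$
\int|S|^2e^{-2\Psi}(1+|z|^2)^{-2}\le C\int|v|^2e^{-2\Psi},
$$
where $C$ is an absolute constant.

**Lemma 3.** For each $\delta>0$ there is $\zeta\in(0,1)$ with the following property. For all large $n$, some entire function $F$, real on $\mathbb R$, satisfies:

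(i) $|F(z)|\le n^{-\zeta}e^{(1-\zeta)y^2/(2\sigma^2)}$ on $\mathbb C$;

(ii) $|F(z)|\le n^{-\zeta}B(x)$ for $|y|\le2$;

(iii) $\sup_z|F(z)|e^{-J(z)}\ge n^{-\Gamma-\delta}$.

*Proof.* Choose $u\in\mathcal U$ and $z_0$ with $J(z_0)-u(z_0)<\Gamma+\delta/2$. For small $\rho\in(0,1)$, the same inequality holds for the subharmonic function
$$
u_1=(1-\rho)u-\frac{\rho\operatorname{Re}z^2}{4\sigma^2}-\rho.
$$
Since $V\le1/2$, we have $u_1\le-V-\rho/2$ on $\mathbb R$. Mollify $u_1$ with a radial kernel of small radius. The result $u_2\ge u_1$ is smooth and subharmonic, and
$$
u_2(z)\le\frac{(1-\rho/2)y^2}{2\sigma^2}-\frac{\rho x^2}{4\sigma^2}-\frac\rho2\quad\text{on }\mathbb C. \tag{9}
$$
By upper semicontinuity of $u_1$, we can also arrange that
$$
u_2(z)\le-V(x)-\rho/4 \tag{10}
$$
in a complex neighbourhood of the compact segment $\{V\ge0\}$.

Put $\Psi(z)=Lu_2(z/\sqrt L)$ and $z_n=\sqrt L\,z_0$. On the unit disc about $z_n$, the oscillation of $\Psi$ is $O(\sqrt L)$. Let $\chi$ be a translate of a fixed smooth cutoff, supported in this disc and equal to one near $z_n$. Solve
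$$
\bar\partial S=e^{\Psi(z_n)}\frac{\bar\partial\chi}{z-z_n}
$$
by Hörmander's theorem, and set $G=e^{\Psi(z_n)}\chi-(z-z_n)S$. Then $G$ is entire, $G(z_n)=e^{\Psi(z_n)}$, and
$$
\int|G|^2e^{-2\Psi}(1+|z|^2)^{-3}\le e^{O(\sqrt L)}.
$$
The mean value inequality yields
$$
|G(z)|\le e^{O(\sqrt L)}(1+|z|)^3\sup_{|z'-z|\le1}e^{\Psi(z')}.
$$
With $\zeta=\rho/5$, inequality (9) gives (i) for $G$. Inequality (10) gives (ii) for $x\in I$, and for $x\notin I$ it follows from (i).

Finally, let $G^*(z)=\overline{G(\bar z)}$. Both $(G+G^*)/2$ and $(G-G^*)/(2i)$ are real on $\mathbb R$ and satisfy (i) and (ii). One of them has modulus at least $e^{\Psi(z_n)}/2$ at $z_n$, and so satisfies (iii). ∎

The conditional law of $Y$ is nonlinear in $g^0$. The second lemma removes this nonlinearity by a fast oscillation, built from a form of Kepler's equation. Put $b=1/L$. Let $\mathcal H$ be the set of entire functions that are real on $\mathbb R$ and bounded by $1/2$ on the strip $|y|\le b$.

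**Lemma 4.** Let $0<\eta\le1$, and let $E$ have a fixed nondegenerate normal law. There are a probability measure $\Pi_0$ and a signed measure $\Pi_1$, with $|\Pi_1|\le\Pi_0$ and $\Pi_1(\mathbb R)=0$, and smooth functions $g_h$ for $h\in\mathcal H$, such that the following hold.

(a) For every $j\ge0$, we have $\|g_h^{(j)}\|_\infty\le C_j\eta L^{3j}$.

(b) Suppose that $-N$ has an entire density $q$, with Gaussian decay in the strip and $\int|q(x\pm ib)|\,dx\le C$. Then the law of $(W,g_h(W+N)+E)$ is within $Ce^{-L^2}$ in total variation of
$$
\phi_\tau(w)\,dw\otimes\{\Pi_0+(h*q)(w)\Pi_1\}.
$$

(c) If $X\sim\mathcal N(0,s^2)$ and $h,\tilde h\in\mathcal H$, then the laws of $(X,g_h(X)+E)$ and $(X,g_{\tilde h}(X)+E)$ are at MMD at least $c\eta\|h-\tilde h\|_*-Ce^{-L^2}$.

*Proof.* For real $|a|\le1/2$, let $\vartheta(v,a)$ be the unique solution of $\vartheta-a\cos\vartheta=v$. Define
$$
g_h(x)=\eta\sin\vartheta\big(L^3x,h(x)\big).
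$$
All derivatives of $\vartheta$ of positive order are bounded. Cauchy's estimates give $|h^{(j)}|\le j!L^j$ on $\mathbb R$, and (a) follows.

For measurable $\psi$ with $|\psi|\le1$, put $\bar\psi(\cdot)=\mathbb E\psi(\cdot+E)$ and define
$$
\Pi_k\psi=\frac1{2\pi}\int_0^{2\pi}\bar\psi(\eta\sin\vartheta)\sin^k\vartheta\,d\vartheta,\qquad k=0,1.
$$
The function $v\mapsto\bar\psi(\eta\sin\vartheta(v,a))$ is smooth and periodic, and its Fourier series converges uniformly in $(v,a)$. Changing variables from $v$ to $\vartheta$ shows that its coefficients are
$$
c_j(a)=\frac1{2\pi}\int_0^{2\pi}\bar\psi(\eta\sin\vartheta)\,e^{-ij(\vartheta-a\cos\vartheta)}(1+a\sin\vartheta)\,d\vartheta.
$$
Thus $c_0(a)=\Pi_0\psi+a\Pi_1\psi$. Each $c_j$ is entire, and $|c_j(a)|\le2e^{|j|/2}$ for complex $|a|\le1/2$.

Let $q_1$ be entire with Gaussian decay in the strip. Integrate the expansion $\bar\psi(g_h(x))=\sum_jc_j(h(x))e^{ijL^3x}$ against $q_1$. In the term $j\ne0$, shift the contour to height $b\operatorname{sgn}j$. This term is then at most $2e^{-|j|(L^2-1/2)}\max_\pm\int|q_1(x\pm ib)|\,dx$. Summing over $j\ne0$ gives
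$$
\Big|\int\{\bar\psi(g_h)-\Pi_0\psi-h\,\Pi_1\psi\}\,q_1\,dx\Big|\le Ce^{-L^2}\max_\pm\int|q_1(x\pm ib)|\,dx.
$$
The choice $q_1(x)=q(w-x)$ proves (b).

For (c), take $q_1(x)=e^{itx}\phi_s(x)$ and $\psi=e^{ir\cdot}$. The two characteristic functions differ by
$$
T_t(h-\tilde h)\,\Pi_1e^{ir\cdot}+O\big(e^{-L^2+b|t|}\big).
$$
For $|r|\le1$,
$$
|\Pi_1e^{ir\cdot}|=\frac{|\mathbb Ee^{irE}|}{2\pi}\Big|\int_0^{2\pi}\sin\vartheta\,\sin(r\eta\sin\vartheta)\,d\vartheta\Big|\ge c\eta|r|.
$$
Taking $L^2(\Lambda)$ norms proves (c). ∎

We now prove the lower bound. By (3), we may fix any $\delta$ with $0<\delta<\beta-\Gamma$. Take $F$ and $\zeta$ from Lemma 3, and let $\eta=e^{-\sqrt L}$.

*Step 1: undoing the smoothing.* Following Stefanski (1989), put $F_a(z)=\mathbb EF(z+iaZ)$ for $0<a\le\sigma$, with $Z$ standard normal. By Lemma 3(i), $F_a$ is entire, real on $\mathbb R$, and bounded by $Cn^{-\zeta}$ for $|y|\le1$. The mean value property gives $F_a*\phi_a=F$.

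Let $f=F_\sigma$, so that $Kf=F$. By (7) and Lemma 3(iii),
$$
\|f\|_*\ge cn^{-\Gamma-\delta}. \tag{11}
$$
Let $\tilde F=F_{\sqrt2b}$. Use Lemma 3(ii) when $|Z|\le\sqrt2L$, and Lemma 3(i) otherwise. This gives
$$
|\tilde F|\le n^{-\zeta}B+Ce^{-L^2/2}\le2n^{-\zeta}B\quad\text{on }\mathbb R.
$$

*Step 2: the ME law hides the centre.* Put
$$
B_0(w)=\max\big\{\varepsilon e^{w^2/(2\tau^2)},\,n^{-1/2}e^{w^2/(4\tau^2)}\big\},\qquad I_0=\{B_0<\nu\}\subset I.
$$
Then $B=\nu$ on $I_0$ and $B=B_0$ elsewhere. With $\Phi$ the standard normal distribution function, define
$$
q^\pm=\phi_\sigma\pm\nu b^3\phi_b',\qquad h_0(z)=-\frac1{\nu b^3}\int_{I_0}\tilde F(w)\,\Phi\Big(\frac{z-w}b\Big)\,dw,
$$
and take $h_0=0$ if $I_0$ is empty.

Since $b^3|\phi_b'|\le\phi_\sigma$ for large $n$, the $q^\pm$ are densities with $|q^\pm/\phi_\sigma-1|\le\nu$. Their Kullback–Leibler divergences from $\phi_\sigma$ are therefore at most $\nu^2$. They also meet the conditions of Lemma 4(b). On the strip $|y|\le b$ we have $|h_0|\le CL^{7/2}n^{-\zeta}$. Hence $h_\theta=h_0+\theta f$ belongs to $\mathcal H$ for $|\theta|\le1$.

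Take the family $g(\cdot,\theta)=g_{h_\theta}$, $|\theta|\le1$, with the true noise law as $F_E$. By Lemma 4(a), it has the properties stated in Theorem 1. Under hypothesis $\pm$, let $\theta=\pm1$ and let $-N$ have density $q^\pm$.

Let $\bar P^\pm$ be the corresponding approximating laws in Lemma 4(b). Their difference is $2\Delta(w)\phi_\tau(w)\,dw\otimes\Pi_1$, where
$$
\Delta=f*\phi_\sigma+\nu b^3h_0'*\phi_b=F-(\tilde F1_{I_0})*\phi_{\sqrt2b}=(\tilde F1_{I_0^c})*\phi_{\sqrt2b}.
$$
A Gaussian integral shows that $B_0*\phi_{\sqrt2b}\le CB_0$ on $I$. Off $I$ we have $B_0>1$, and $|\Delta|\le Cn^{-\zeta}$ everywhere. Therefore
$$
|\Delta|\le Cn^{-\zeta}\min(B_0,1)\quad\text{on }\mathbb R. \tag{12}
$$

*Step 3: outliers hide the tails.* Let $A$ be the set on which the first term of $B_0$ is the larger. By (12),
$$
\int_A|\Delta|\phi_\tau\le Cn^{-\zeta}\sqrt L\,\varepsilon,\qquad \int_{A^c}\Delta^2\phi_\tau\le Cn^{-1-2\zeta}\sqrt L. \tag{13}
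$$
Let $\mu$ be the restriction of $\bar P^+-\bar P^-$ to $A\times\mathbb R$. Its positive and negative parts $\mu^+$ and $\mu^-$ have a common mass $m$, and $m\le\varepsilon$ by (13). If $\varepsilon>0$, define probability measures $Q^\pm$ by
$$
\varepsilon Q^\pm=(1-\varepsilon)\mu^\mp+\{\varepsilon-(1-\varepsilon)m\}\bar P^+.
$$
If $\varepsilon=0$, then $A$ is empty and no contamination is needed. In both cases the laws $\tilde P^\pm=(1-\varepsilon)\bar P^\pm+\varepsilon Q^\pm$ satisfy
$$
\tilde P^+-\tilde P^-=2(1-\varepsilon)\Delta1_{A^c}\phi_\tau\,dw\otimes\Pi_1,\qquad \tilde P^-\ge\tfrac12(1-\varepsilon)\phi_\tau\,dw\otimes\Pi_0.
$$

*Step 4: sampling noise hides the rest.* By (13),
$$
\chi^2(\tilde P^+\Vert\tilde P^-)\le8\int_{A^c}\Delta^2\phi_\tau=o(1/n).
$$
The $n$-fold products of $\tilde P^\pm$ are thus at total variation distance $o(1)$. Replacing $\bar P^\pm$ by the exact clean laws, with the same $Q^\pm$, adds at most $Cne^{-L^2}$.

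*Step 5: separation.* By Lemma 4(c), the two latent laws are at MMD at least $2c\eta\|f\|_*-4\nu-Ce^{-L^2}$. Under hypothesis $\pm$ the working regression model is correct, and the excess loss of $\theta$ is at least
$$
c\eta|\theta\mp1|\,\|f\|_*-4\nu-Ce^{-L^2}.
$$
The choice of $\delta$ gives $\nu=o(\eta n^{-\Gamma-\delta})$. By (11), in either problem the losses of any decision under the two hypotheses sum to at least $c\eta n^{-\Gamma-\delta}$. Step 4 and Le Cam's two-point argument show that both risks are at least $c\eta n^{-\Gamma-\delta}$. Since $\eta=n^{-o(1)}$ and $\delta$ is arbitrarily small, Theorem 1 follows. ∎

### A.5 Proof of Theorem 2

(a) Here $V=V_{\alpha,1}$, so both parts of Lemma 1 apply.

(b) For $(a,p)=(1/2,2)$, the identity $\sigma^2=2\tau^2\sinh^2\xi_2$ gives $d^2=2\tau^2\tanh\xi_2/\xi_2$. Hence $V=V_{1/2,2}$ on $[-d,d]$ if and only if
$$
\beta\ge\frac12\quad\text{and}\quad\alpha\ge\frac12+\frac{d^2}{4\tau^2}=\alpha_*. \tag{14}
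$$
In this case Lemma 1(i) and (3) give $\Gamma=\gamma_2/2$.

(c) The limit exists because $\mathcal R_n$ is nonincreasing in $n$. Fix $p<\infty$ and take $\alpha=\infty$. For small $\beta$, we have $V=\beta$ on the segment $[-d,d]$ associated with $(a,p)=(\beta,p)$. Lemma 1(i) then gives $\Gamma\ge\beta\gamma_p$. Theorem 1 with $n=\lfloor\nu^{-1/\beta}\rfloor$ bounds the limit by $\nu^{\gamma_p+o(1)}$. Letting $p\to\infty$ proves the upper bound.

For the lower bound, fix a small $\nu$, put $\rho=\nu/2$, and define $t_0>0$ by $e^{-\sigma^2t_0^2/2}=\rho$. Let
$$
q(x)=\phi_\sigma(x)\Big\{1-\frac{2\rho(\cos t_0x-\rho)}{(1-\rho^2)^2}\Big\},\qquad f(x)=\tfrac14\cos t_0x.
$$
Under $\phi_\sigma$, the variable $\cos t_0x$ has mean $\rho$ and variance $(1-\rho^2)^2/2$. It follows that $q$ is an even density, that $f*q=0$, and that
$$
\mathrm{KL}(q\Vert\phi_\sigma)\le\frac{2\rho^2}{(1-\rho^2)^2}\le\nu^2.
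$$
Since $Kf(z)=\rho\cos(t_0z)/4$, inequality (7) at $z=i\sigma^2(1-\lambda)t_0$ gives $\|f\|_*\ge c\nu^\lambda$, with $c$ independent of $\nu$.

Apply Lemma 4 with $\eta=1$, $h=\pm f$ and ME density $q$, and let $n\to\infty$. The two sample laws are within $Cne^{-L^2}\to0$ in total variation. The latent laws are at MMD at least $c\nu^\lambda-4\nu-o(1)$. As $\lambda<1$, the limiting risk is at least $c\nu^\lambda$ for small $\nu$. ∎

### A.6 Proof of Theorem 3

(a) Equality in the two regions follows from Theorem 2 and (3). Suppose that $(\alpha,\beta)$ lies in neither region. We apply the strict form of Lemma 1(ii) to each finite term of $\Gamma_{\rm add}$.

- Since $\alpha>\min(1/2,\beta)$, we have $V(0)<V_{\alpha,1}(0)$. Thus $\Gamma<\alpha\gamma_1$.
- Since (14) fails, continuity gives $V<V_{1/2,2}$ somewhere in $(-d,d)$. Thus $\Gamma<\gamma_2/2$.
- Since $V(x)\to-\infty$ as $|x|\to\infty$, we have $V<V_{\beta,\infty}$ somewhere. Thus $\Gamma<\beta\lambda$.

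(b) Here $\Gamma_{\rm add}=\gamma_2/2$. Fix $t\in(0,1)$. A minimum is at most a weighted average, so
$$
V\le tV_{1/2,2}+(1-t)\beta\le V_{a,p},\qquad a=\frac t2+\beta,\quad p=\frac2t.
$$
Lemma 1(ii) gives
$$
\frac{\Gamma}{\Gamma_{\rm add}}\le t\,\frac{\gamma_p}{\gamma_2}+\frac{\gamma_p}{\lambda}.
$$
For fixed $p$ and $\lambda$, we have $\gamma_p\sim\operatorname{artanh}(\lambda)/\log(\sigma/\tau)$ as $\sigma/\tau\to\infty$. The right side therefore tends to $t$. Since $t$ is arbitrary, the ratio tends to zero. ∎
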